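# Consistency of Parametric Interval Probabilistic Timed Automata via Safe Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** André, Delahaye and Fournier state that consistency is decidable for interval probabilistic timed automata. They also state that the existence of a consistent valuation of timing parameters is undecidable in general, but decidable when each parameter is only a lower bound or only an upper bound. We work in their model, which has no invariants or diagonal guards, and take interval endpoints to be rational. Their paper identifies two notions of consistency that in fact differ, one defined on the automaton and one on its zone graph. We give a short constructive proof of the first theorem for both notions. For the notion defined on the automaton, the proof ignores clocks and gives a polynomial-time algorithm, and the parametric problem turns out to be decidable without any restriction on the parameters. For the zone notion, we show that consistency depends only on the untimed language, and we use this to prove both parametric theorems.

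## 1 Introduction

**Motivation.** A specification may leave both its delays and its probabilities partly open. Parametric timed automata [AHV93] allow unknown constants in the guards of timed automata [AD94]. Interval Markov chains [JL91] allow ranges of probabilities. André, Delahaye and Fournier [ADF19], extending [AD16], add both features to probabilistic timed automata [KNSS02]. They ask whether such a specification is *consistent*, that is, whether anything implements it.

Their central theorem is that consistency is decidable in the absence of parameters. Its proof has five stages:

1. build an interval Markov decision process from extrapolated zones;
2. normalize the implementations of that process;
3. reconstruct a timed automaton from it;
4. transfer implementation relations in both directions;
5. adapt an algorithm, and its correctness proof, from [Del15].

Two further theorems concern the existence of a consistent parameter valuation. They state that this problem is undecidable in general, and decidable for the lower-bound/upper-bound (L/U) class of [HRSV02].

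In the untimed setting, consistency is decided by pruning states with a local test on the intervals [Del15, DLP16], and it has a coinductive description [PP18]. In the non-probabilistic setting, the corresponding question is whether some valuation avoids a bad location. This is undecidable in general [BBLS15, ALR22] and decidable for L/U automata [BLT09].

**Contribution.** We give a shorter proof of the central theorem, and then treat the two parametric theorems from the same starting point. A distinction is needed first. Definitions 5 and 6 of [ADF19] require every edge of an implemented location to be implemented. We call this *syntactic consistency*. The algorithms of [ADF19] impose the requirement only on edges that can fire in the current zone. We call this *zone consistency*. Proposition 2 of [ADF19] asserts that the two agree, but they do not.

**Example 1.** Call an edge *broken* if it has a single branch, with interval $[\frac12,\frac12]$. No distribution implements such an edge. Consider the following automaton with clocks $x,y$.

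- Two edges with guard $x=1$ lead from $l_0$ to $l_1$ with probability 1. One resets $x$, and the other resets $y$.
- One unguarded edge leaves $l_1$. It has branches to $l_2$ and $l_3$, each with interval $[0,1]$ and no reset.
- Location $l_2$ has a broken edge with guard $x=0$. Location $l_3$ has a broken edge with guard $y=0$.

This automaton is syntactically inconsistent, because neither $l_2$ nor $l_3$ can be implemented. It is zone consistent: go to $l_3$ if $x$ was reset, and to $l_2$ if $y$ was reset.

We therefore settle each problem for both notions.

| Problem | Syntactic consistency | Zone consistency |
|---|---|---|
| No parameters | polynomial time (Theorem 1) | decidable (Theorem 1) |
| Arbitrary parameters | decidable (Proposition 1) | undecidable (Theorem 2) |
| L/U parameters | decidable (Proposition 1) | decidable (Theorem 3) |

The simplification is to apply the untimed argument directly to the automaton. This already decides syntactic consistency, so stages 1, 3 and 4 disappear. It also shows that zone consistency depends only on the untimed language, which is regular.

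For syntactic consistency, the L/U theorem then takes a few lines. For zone consistency, our proofs of Theorems 2 and 3 are longer than the published arguments, but those arguments do not establish the statements (Remarks 2 and 3). We know of no earlier valid proof of Theorem 3 for this notion.

**Outline.** Section 2 fixes the definitions. Section 3 proves the central theorem. Section 4 treats parameters, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Clocks, parameters and constraints

Let $X$ be a finite set of clocks and $\Gamma$ a finite set of parameters. Clocks take non-negative real values, start at 0 and advance at rate 1. A *parameter valuation* is a map $v:\Gamma\to\mathbb Q_{\ge0}$. A *guard* is a conjunction of constraints $x\bowtie c$, where ${\bowtie}\in\{<,\le,\ge,>\}$ and $c$ is an integer or a parameter.

For a set $Z$ of clock valuations, $Z^\nearrow$ is its closure under delays. Its image under resetting the clocks of $\rho\subseteq X$ is $[Z]_\rho$.

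### 2.2 Parametric interval probabilistic timed automata

**Definition 1.** A *parametric interval probabilistic timed automaton* (PIPTA) has a finite set $L$ of locations, an initial location $l_0$, and finitely many edges. An edge has a source, a guard, an action and a finite nonempty set of *branches*. A branch $\lambda$ has a reset set, a target, and an interval $[a_\lambda,b_\lambda]\subseteq[0,1]$ with rational endpoints. Distinct branches of an edge differ in their reset set or their target.

An edge thus assigns an interval $\Upsilon(\rho,l')$ to each pair of a reset set and a target. Pairs that are not branches get $[0,0]$. We write $\Lambda$ for the set of all branches and $e(\lambda)$ for the edge containing $\lambda$.

An *IPTA* has no parameters and may have rational constants in its guards. For a PIPTA $\mathcal A$, the IPTA $v(\mathcal A)$ is obtained by substituting $v$ and deleting the edges with unsatisfiable guards. Branches keep their names. A *probabilistic timed automaton* has a distribution $\nu$ on each edge in place of the intervals $\Upsilon$.

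A *run* starts in $l_0$ and alternates non-negative delays with branches. A branch can be taken from the source of its edge when the guard holds, and its reset is then applied. The *language* $\mathcal L(\mathcal A)\subseteq\Lambda^*$ of an IPTA consists of the branch sequences of its finite runs.

**Definition 2** ([ADF19, Definitions 5 and 6]). A probabilistic timed automaton with location set $Q$ *implements* an IPTA if some relation $R\subseteq Q\times L$ relates the initial locations and has the following property. Whenever $(q,l)\in R$, each edge from $q$ matches an edge from $l$, and each edge from $l$ is matched by an edge from $q$.

An edge with distribution $\nu$ *matches* an edge with intervals $\Upsilon$ if their guards and actions agree and some $\delta:Q\times L\to[0,1]$ satisfies:

1. $\sum_{l'}\delta(q',l')=1$ whenever $\nu(\rho,q')>0$ for some $\rho$;
2. $\sum_{q'}\nu(\rho,q')\,\delta(q',l')\in\Upsilon(\rho,l')$ for all $\rho$ and $l'$;
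3. $\delta(q',l')>0$ only if $(q',l')\in R$.

An IPTA that has an implementation is *syntactically consistent*. We also apply this definition to automata with countably many locations.

### 2.3 Unfoldings and the zone graph

An *unfolding* of an IPTA $\mathcal A$ is a finite or countable deterministic automaton $\mathcal U$ over $\Lambda$, with a partial transition function $s\cdot\lambda$, such that:

- each state lies over a location of $\mathcal A$, and the initial state lies over $l_0$;
- a letter $\lambda$ leads from a state over the source of $e(\lambda)$ to a state over the target of $\lambda$;
- a state that can read one branch of an edge can read all of them.

We regard $\mathcal U$ as an IPTA by copying at $s$ each edge that $s$ can read, with branch $\lambda$ redirected to $s\cdot\lambda$. Let $\operatorname{Words}(\mathcal U)$ be the set of words readable from the initial state, without regard to guards.

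**Definition 3.** The *zone graph* $\mathcal Z(\mathcal A)$ is the unfolding with initial state $(l_0,\{\vec0\}^\nearrow)$ and transitions
$$(l,Z)\cdot\lambda=\big(l',([Z\cap g]_\rho)^\nearrow\big).$$
Here $e(\lambda)$ has source $l$ and a guard $g$ that meets $Z$, and $\lambda$ has reset $\rho$ and target $l'$. We call $\mathcal A$ *zone consistent* if $\mathcal Z(\mathcal A)$ has an implementation.

By induction, the zone reached by a word is the set of clock valuations attainable by running along that word and then waiting. Hence
$$\operatorname{Words}(\mathcal Z(\mathcal A))=\mathcal L(\mathcal A).\tag{1}$$

We use the region construction in the following form.

**Fact 1** ([AD94]). From a timed automaton with rational constants one can compute a finite automaton whose paths from the initial state carry exactly the label sequences of the finite runs.

## 3 The consistency problem for IPTAs

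### 3.1 Safe sets

A set $S$ of branches *supports* an edge $e$ if some distribution on the branches of $e$ respects their intervals and vanishes outside $S$. Equivalently,
$$a_\lambda=0\ \text{ for all }\lambda\in e\setminus S,\qquad\text{and}\qquad\sum_{\lambda\in e}a_\lambda\le1\le\sum_{\lambda\in e\cap S}b_\lambda .\tag{2}$$
These conditions are clearly necessary. When they hold, start from the lower bounds and raise the entries in $S$, one at a time, until the total is 1.

A set $W$ of locations is *safe* if every edge with source in $W$ is supported by its branches with target in $W$. The next lemma applies to the automaton itself the averaging argument that [ADF19, Lemma 1] applies to Markov decision processes. For interval Markov chains, compare [PP18].

**Lemma 1.** *A finite or countable IPTA has an implementation iff its initial location belongs to a safe set.*

*Proof.* Let $W$ be a safe set containing the initial location. Keep only the locations of $W$, and give each of their edges a distribution that witnesses safety. This is an implementation, with $R$ the identity on $W$ and $\delta$ the indicator function of $R$.

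Conversely, take an implementation with relation $R$, and let $W=\{l:(q,l)\in R\text{ for some }q\}$. This set contains the initial location. Any edge with source in $W$ is matched by some $\nu$, with some witness $\delta$. Put
$$\mu(\rho,l')=\sum_{q'}\nu(\rho,q')\,\delta(q',l').$$
The three conditions of Definition 2 give, in order, that $\mu$ has total mass 1, that it respects the intervals, and that it vanishes when $l'\notin W$. So $W$ is safe. ∎

### 3.2 Dependence on the language alone

A *strategy* is a map $\sigma:\Lambda^*\to2^\Lambda$. A word $\lambda_1\cdots\lambda_n$ *follows* $\sigma$ if $\lambda_i\in\sigma(\lambda_1\cdots\lambda_{i-1})$ for all $i$. The strategy *wins on* a language $K\subseteq\Lambda^*$ if
$$\sigma(h)\text{ supports }e(\lambda)\quad\text{whenever $h$ follows $\sigma$ and }h\lambda\in K.$$
Call $K$ *viable* if some strategy wins on it. Every subset of a viable language is viable.

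**Lemma 2.** *An unfolding $\mathcal U$ has an implementation iff $\operatorname{Words}(\mathcal U)$ is viable. In particular, $\mathcal A$ is zone consistent iff $\mathcal L(\mathcal A)$ is viable.*

*Proof.* We use Lemma 1. Let $W$ be a safe set containing the initial state, and put $\sigma(h)=\{\lambda:h\lambda\text{ leads to a state of }W\}$. A word $h$ that follows $\sigma$ leads to a state of $W$. By safety, $\sigma(h)$ supports every edge readable at that state. So $\sigma$ wins.

Conversely, let $\sigma$ win, and let $W$ be the set of states reached by words that follow $\sigma$. The empty word puts the initial state in $W$. If such a word $h$ leads to $s$, then $\sigma(h)$ supports each edge readable at $s$, and the branches of that edge in $\sigma(h)$ lead into $W$. So $W$ is safe.

The last assertion follows from (1). ∎

**Remark 1.** The zone graph of [ADF19] differs from ours in two inessential ways.

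- It is extrapolated. Without diagonal guards, this preserves the readable words [BBLP06], so by Lemma 2 it preserves consistency.
- It is viewed as an interval Markov decision process, that is, as an IPTA without clocks. Safe sets do not depend on guards or resets. By (2), they are also unchanged when branches with a common target are merged by adding their intervals.

So Definition 3 is the notion that the algorithm of [ADF19] decides.

### 3.3 An algorithm for consistency

> **Algorithm 1** (pruning, as in [Del15]). *Input:* a finite IPTA.
>
> 1. Let $W$ be the set of all locations.
> 2. While some $l\in W$ has an edge that is not supported by its branches with target in $W$, remove $l$ from $W$.
> 3. Accept iff the initial location is in $W$.

**Theorem 1.** *For a finite IPTA $\mathcal A$, syntactic consistency is decidable in polynomial time, and zone consistency is decidable. When the answer is positive, one can compute a finite implementation of $\mathcal A$, respectively of $\mathcal Z(\mathcal A)$.*

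*Proof.* Throughout Algorithm 1, the set $W$ contains every safe set, and at the end $W$ is itself safe. By Lemma 1, the algorithm decides syntactic consistency and yields an implementation. It makes at most $|L|$ removals, each found by testing (2) on the edges.

For zone consistency, take the finite automaton for $\mathcal L(\mathcal A)$ given by Fact 1. Determinize it, keeping only reachable nonempty subsets, and record in each state the current location and the last letter read. The result $\mathcal D$ is a finite unfolding, because the branches of an edge share their source and guard. It reads the same words as $\mathcal Z(\mathcal A)$. By Lemma 2, running Algorithm 1 on $\mathcal D$ decides zone consistency.

The implementation obtained from $\mathcal D$ also implements $\mathcal Z(\mathcal A)$. Relate $s\in W$ to a state $s'$ of $\mathcal Z(\mathcal A)$ when some word leads to both. Related states read the same edges. For each such edge, put $\delta(s\cdot\lambda,s'\cdot\lambda)=1$ for the branches $\lambda$ of positive probability, and $\delta=0$ elsewhere. The states $s\cdot\lambda$ are distinct, so Definition 2 is satisfied. ∎

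## 4 Consistency-emptiness for PIPTAs

> **Consistency-emptiness problem.**
> *Input:* a PIPTA $\mathcal A$.
> *Problem:* decide whether $v(\mathcal A)$ is consistent for at least one valuation $v$.

### 4.1 The syntactic case

**Proposition 1.** *For syntactic consistency, consistency-emptiness is decidable for all PIPTAs.*

*Proof.* Algorithm 1 ignores guards, so $v$ matters only through the set of guards that it makes unsatisfiable. This set depends only on how the parameter values compare with one another and with $0,1,\dots,k$, where $k\ge0$ bounds the constants. With $n$ parameters, every possible pattern of comparisons is realized by multiples of $1/(n+1)$ in $[0,k+1]$. Run Algorithm 1 for each of these finitely many valuations. ∎

This proves [ADF19, Theorem 3] for the definitions printed there. It also shows that [ADF19, Theorem 2] has to be read as a statement about zone consistency.

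### 4.2 Undecidability in the general case

The following encoding adapts that of [BBLS15] to a rational parameter.

**Theorem 2.** *For zone consistency, consistency-emptiness is undecidable, already with three clocks and one parameter.*

*Proof.* Take a deterministic two-counter machine, started with $c_1=c_2=0$, that decrements a counter only after finding it nonzero. It is undecidable whether the counters stay bounded. Otherwise halting would be decidable, contrary to [Min67]: an unbounded computation does not halt, and a bounded one can be simulated until it halts or repeats a configuration.

We build a PIPTA with clocks $x_1,x_2,z$, a parameter $\gamma$, and a location *bad* that carries an unguarded broken edge. Every other edge has a single branch, with interval $[1,1]$. A winning strategy has to allow every such branch along a run. So by Lemma 2, a valuation is zone consistent iff *bad* is unreachable.

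All these other edges require, in addition to the guards given below, that each of the three clocks is at most $\gamma$. Each location has, for each clock $u$, a loop with guard $u=\gamma$ that resets $u$. An edge with guard $z=\gamma\wedge z<1$ leads from the initial location to *bad*. It can fire exactly when $\gamma<1$.

Assume now that $\gamma=p/q\ge1$, in lowest terms. We represent $c_i$ by $x_i-z$ modulo $\gamma$. Delays and loops preserve these residues. Let $\operatorname{lag}(u)$ be an edge with guard $u=1$ that resets $u$, and so subtracts 1 from $u$. The instructions are translated as follows.

- *Test $c_i$.* Use the guard $z=0\wedge x_i=0$ for "zero", and $z=0\wedge0<x_i<\gamma$ for "nonzero".
- *Decrement $c_i$.* Perform $\operatorname{lag}(x_i)$.
- *Increment $c_i$.* Perform $\operatorname{lag}(z)$, then $\operatorname{lag}(x_{3-i})$, then test $c_i$. Go to *bad* on "zero", and to the next instruction on "nonzero".

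By waiting and taking the loops on time, a run can always bring a chosen clock to 1, or reach $z=0$ with $x_1,x_2<\gamma$. So every translated instruction can be completed. A test answers "zero" exactly when $c_i\in\gamma\mathbb Z$, that is, when $p$ divides $c_i$.

The simulation is therefore faithful until a counter first reaches $p$, and at that point it leads to *bad*. Hence some valuation avoids *bad* iff the counters are bounded. ∎

**Remark 2.** The reduction in [ADF19, Theorem 2] shows that the existence of an *inconsistent* valuation is undecidable. That is a different problem from the existence of a consistent one.

### 4.3 A decidability result

A PIPTA is *L/U* if each parameter occurs either only as a lower bound on clocks or only as an upper bound. Fix such an $\mathcal A$. For an integer $N\ge1$, let $\mathcal A_N$ be the IPTA in which the upper-bound parameters are 0 and the lower-bound parameters are $N$.

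Given $v$, take $N$ at least as large as all its values. Each guard of $\mathcal A_N$ then implies the corresponding guard of $v(\mathcal A)$, so $\mathcal L(\mathcal A_N)\subseteq\mathcal L(v(\mathcal A))$. This is the monotonicity of [HRSV02]. By Lemma 2, it remains to decide whether $\mathcal L(\mathcal A_N)$ is viable for some $N$.

**Ticks and bells.** We first remove $N$ from the guards, using a timed version of the alternating-colour technique of [KPV09]. Let $\mathcal B$ be the following timed automaton without parameters. It has the clocks of $\mathcal A$ and a new clock $z$. Its control state stores a location of $\mathcal A$. It also stores, for each $x\in X$, the number of bells since $x$ was last reset (or since the start), capped at 2. Its transitions are of three kinds.

- A *tick* has guard $z\ge1$ and resets $z$.
- A *bell* has no guard and no reset.
- A branch $\lambda\in\Lambda$ acts as in $\mathcal A$, with the upper-bound parameters set to 0. Each parametric lower bound on a clock $x$ is replaced by the requirement that the bell count of $x$ is 2.

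Ticks and bells do not change the location of $\mathcal A$. A sequence of transitions is *$N$-slow* if each bell is preceded by at least $N$ ticks since the previous bell, or since the start. Let $M_N\subseteq\Lambda^*$ consist of the label sequences of $N$-slow runs of $\mathcal B$, with ticks and bells erased.

**Lemma 3.** *For $N\ge1$, we have $\mathcal L(\mathcal A_{3N})\subseteq M_N$ and $M_{N+2}\subseteq\mathcal L(\mathcal A_N)$.*

*Proof.* Given a run of $\mathcal A_{3N}$, insert ticks at times $1,2,\dots$, and a bell immediately after every $N$th tick. When a clock is compared with a lower-bound parameter, its value is at least $3N$. So at least two bells have occurred since it was last reset, and we obtain an $N$-slow run of $\mathcal B$.

In an $(N+2)$-slow run, any two bells are separated by at least $N+2$ ticks, hence by at least $N+1$ time units. So a clock with bell count 2 exceeds $N$. Erasing ticks and bells therefore gives a run of $\mathcal A_N$. ∎

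**Removing the bound.** We now replace "within $N$ ticks" by "eventually", and recover $N$ from a finite-state strategy. This method is taken from [KPV09] and [Boj15]. It uses the following classical theorem.

**Fact 2** (Büchi–Landweber [BL69]). Let $\Lambda$ and $O$ be finite nonempty alphabets, and let $\Omega\subseteq(O\times\Lambda)^\omega$ be $\omega$-regular. One can decide whether some $f:\Lambda^*\to O$ satisfies
$$(f(\varepsilon),\lambda_1)\,(f(\lambda_1),\lambda_2)\,(f(\lambda_1\lambda_2),\lambda_3)\cdots\in\Omega\qquad\text{for all }\lambda_1\lambda_2\cdots\in\Lambda^\omega .$$
If so, there is such an $f$ that is *finite-state*: $f(h)$ depends only on the state that some deterministic finite automaton reaches on $h$.

**Lemma 4.** *It is decidable whether $M_N$ is viable for some $N\ge1$.*

*Proof.* We may assume $\Lambda\neq\emptyset$. Apply Fact 1 to $\mathcal B$, obtaining a finite automaton with state set $Q$ and initial state $q_0$. Form a graph on $\Lambda^*\times Q$ with root $(\varepsilon,q_0)$. A transition from $q$ to $q'$ labelled $\lambda\in\Lambda$ leads from $(h,q)$ to $(h\lambda,q')$. A tick or bell from $q$ to $q'$ leads from $(h,q)$ to $(h,q')$. Then $h\in M_N$ iff an $N$-slow path from the root ends at some $(h,q)$.

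A *certificate* consists of a strategy $\sigma$ and two sets of nodes $C\subseteq V$ such that:

- **(a)** the root is in $V$, both sets are closed under transitions other than bells, and every bell from $C$ ends in $V$;
- **(b)** no infinite bell-free path with infinitely many ticks stays in $V\setminus C$;
- **(c)** $\sigma$ wins on $\{h:(h,q)\in V\text{ for some }q\}$.

*If some $M_N$ is viable, a certificate exists.* Let $\sigma$ win on $M_N$. Let $V$ consist of the ends of the $N$-slow paths from the root. Let $C$ consist of the ends of those among them that have a bell-free suffix with at least $N$ ticks. Conditions (a) and (c) hold by definition. A bell-free path from $V$ is in $C$ after $N$ ticks, which gives (b).

*The existence of a certificate is decidable.* Encode $\sigma$, $V$ and $C$ by the map $f(h)=(\sigma(h),V_h,C_h)$, where $C_h\subseteq V_h\subseteq Q$ are the sections at $h$. This map takes values in a finite alphabet. Any failure of (a), (b) or (c) occurs along a single word of $\Lambda^\omega$, and a Büchi automaton can detect it:

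- A failure of (a) or (c) is visible in two consecutive values of $f$ and the letter between them, given one bit recording whether the word has followed $\sigma$ so far.
- A failure of (b) is either a cycle of ticks inside one set $V_h\setminus C_h$, or a path that reads infinitely many letters. The automaton guesses such a path, stores its current state in $Q$, and checks that it ticks infinitely often.

The absence of failures is therefore an $\omega$-regular condition. By Fact 2, we can decide whether a certificate exists, and if one does then a finite-state one does.

*If a finite-state certificate exists, some $M_N$ is viable.* Let the certificate have $m$ memory states, and put $N=m|Q|$. We claim that a bell-free path that starts in $V$ and has at least $N$ ticks ends in $C$.

If it does not, then by (a) the whole path lies in $V\setminus C$. Consider its first node and the nodes just after its first $N$ ticks. Two of these $N+1$ positions have the same memory state and the same component in $Q$. The segment between them contains a tick. Repeating it forever gives a path that stays in $V\setminus C$, contrary to (b). This proves the claim.

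Now follow an $N$-slow path from the root. By the claim and (a), each of its bells in turn starts in $C$ and ends in $V$. So the path stays in $V$, and by (c) the strategy $\sigma$ wins on $M_N$. ∎

**Theorem 3.** *For L/U-PIPTAs, consistency-emptiness is decidable, both for syntactic consistency and for zone consistency.*

*Proof.* The syntactic case is contained in Proposition 1. A zone consistent valuation exists iff some $\mathcal L(\mathcal A_N)$ is viable. By Lemma 3, this holds iff some $M_N$ is viable, and Lemma 4 decides that. ∎

**Remark 3.** The criterion in [ADF19, Equation (1)] fixes one support for each edge of the automaton. It then asks whether some valuation prevents all unimplementable edges from firing. Example 1 is trivially L/U, and there each of the three possible supports at $l_1$ lets a broken edge fire. So the criterion finds no consistent valuation, although the automaton is zone consistent.

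If the edge resetting $y$ is deleted, the support $\{l_3\}$ passes the criterion, although the automaton is still syntactically inconsistent. The criterion therefore decides neither notion. For zone consistency the support must be allowed to depend on the history, as it does in Lemma 4.

## 5 Conclusion

An implementation exists exactly when the initial location lies in a safe set. On the automaton itself, this decides syntactic consistency with no analysis of clocks. On unfoldings, it makes zone consistency a property of the untimed language that passes to sublanguages.

**Discussion.** Zone consistency is the notion for which all three theorems of [ADF19] hold. Our proofs for it rest on three classical results: the region construction, the undecidability of halting for two-counter machines, and the Büchi–Landweber theorem. Theorem 1 needs only the first.

**Future works.** We have not determined the exact complexity of zone consistency or of its L/U emptiness problem. It would also be useful to bound $N$ in Lemma 4 by a direct argument, without infinite games.
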